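# Minimum Sliced Distance Estimation in Possibly Misspecified Structural Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper extends the asymptotic normality theorem of Fan and Park [2021] for minimum sliced distance estimators. We allow the model to be misspecified and the empirical sliced distance to converge more slowly than $T^{-1/2}$. Our general theorem contains theirs. It rests on approximate semiconcavity of the criterion and on moment bounds at one parameter value at a time. We verify it for the unweighted sliced 2-Wasserstein estimator in unconditional, conditional, and generative models, with strongly mixing data and as few as one simulation draw per observation. The conditions are an identified interior pseudo-true value with nonsingular Hessian, a generator that is smooth in the parameter, atomless model projections, moment bounds, and absolutely continuous projected data quantiles with a weighted integrable derivative. Absolute continuity cannot be dropped. For random samples, the moment exponents cannot be improved except possibly at their boundary. We also treat the non-simulated sliced Cramér estimator under smoothness conditions that allow parameter-dependent supports.

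**Keywords:** Generative Model; Misspecification; Semiconcavity; Sliced Cramér Distance; Sliced Wasserstein Distance; Stochastic Singularity.

**JEL Codes:** C13; C15; C32

## 1 Introduction

Many structural models have a singular distribution, a support that moves with the parameter, or a likelihood that cannot be evaluated. For such models, Fan and Park [2021] (FP hereafter; see also Fan and Park [2024]) propose to match the quantile or distribution functions of one-dimensional projections. This gives the minimum sliced Wasserstein distance (MSWD) and minimum sliced Cramér distance (MSCD) estimators. Their main result, Theorem 5.2, shows that a general minimum sliced distance (MSD) estimator is asymptotically normal.

That theorem has two important restrictions. First, the model must be correctly specified. FP leave misspecification as an open problem. Second, their Assumption 5.4 requires the distance between the empirical and true distributions to be $O_p(T^{-1/2})$. For the unweighted Wasserstein distance this already fails for a random sample from $N(0,1)$, see del Barrio et al. [1999]. With heavy tails it fails by a power of $T$. In addition, FP verify their assumptions for the MSWD estimator only in unconditional models. When the model is simulated, they need an entropy condition and a simulated sample that grows faster than $T$.

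The aim of this paper is to remove these restrictions. Theorem 3.1 is a general result that contains Theorem 5.2 of FP. Theorem 4.1, our main result, applies it to the unweighted MSWD estimator. It covers misspecification, conditional models, strongly mixing data, and any fixed number of simulation draws per observation. It needs identification, a nonsingular Hessian, smoothness of the generator in the parameter, moment bounds, atomless model projections, and a regularity condition on the projected data quantiles. It needs no trimming, lower bound on a density, or entropy condition. Suppose the model is correct and the data are a locally Lipschitz function of log-concave shocks, with a nonvanishing Jacobian that has enough moments. Then the conditions on the projections hold automatically (Corollary 4.1).

The argument uses the fact that a transport cost is a minimum over couplings, and hence semiconcave in the parameter. A semiconcave function is controlled on a ball by its values on a grid, and the number of grid points does not depend on the radius. Pointwise bounds therefore replace empirical process theory. We obtain those bounds by pairing the quantile process in $L_q$, $q<2$, with the derivative of the generator in the dual space.

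This paper is related to three literatures. First, Bernton et al. [2019] and Nadjahi et al. [2019] derive limit laws for Wasserstein estimators of order one in correct models. Lin et al. [2021] study projection robust estimators under misspecification, and García Trillos et al. [2025] study the sensitivity of the unsliced estimator of order two. Closest to our setting, Le [2026] proves for random samples that subgradients and critical points of the two-sample sliced criterion converge. We obtain a rate and a limit law. We know of no earlier limit law for the sliced estimator of order two that allows misspecification or a simulated sample proportional to $T$.

Second, Kaji et al. [2023] analyze misspecified adversarial estimators, and Briol et al. [2019] and Alquier et al. [2026] analyze kernel distance estimators. The sliced Cramér distance is a kernel distance, so our result for it overlaps with the latter work in smooth models.

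Third, we borrow several tools. Passing from pointwise to uniform convergence by convexity follows Pollard [1991], and the quadratic approximation follows Andrews [1999]. Semiconcavity of the discrete sliced loss appears in Tanguy et al. [2023]. Lemma B.1 is a mixing version of quantile process approximations such as those in Csörgő et al. [1993] and Beare and Kaji [2025].

Section 2 sets up the framework. Section 3 gives the general theorem, and Sections 4 and 5 apply it to the MSWD and MSCD estimators. Section 6 examines how far the conditions can be weakened, and Section 7 concludes. Proofs are in the appendices.

## 2 The General Framework and Two Motivating Examples

We observe $Z_1,\dots,Z_T\in\mathbb R^d$ with common distribution $\mu$ and empirical measure $\mu_T$. The model states that $Z_t$ is distributed as $L(H,\psi)$ for some $\psi\in\Psi\subset\mathbb R^k$, where $H$ has distribution $P$ on a Polish space. This statement need not be true. We write $Pg=\int g\,\mathrm dP$.

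To treat all model classes together, let $\Pi_t$ be a random probability measure with $\mathbb E\Pi_t=P$, and put $P_T=T^{-1}\sum_t\Pi_t$.

- In an *unconditional model*, $\Pi_t=P$.
- In a *conditional model*, $Z_t=(Y_t,X_t)$ and $H=(X,\eta)$, where $\eta$ is independent of $X$ with known distribution $P_\eta$. The last block of $L$ is $X$, and $\Pi_t=\delta_{X_t}\otimes P_\eta$.
- In a *generative model*, $\Pi_t=K^{-1}\sum_{j=1}^K\delta_{H_{tj}}$ for a fixed $K\ge1$. The draws are held fixed as $\psi$ varies, and they may contain $X_t$.

Let $\varsigma$ be a probability measure on $\mathbb S^{d-1}$. It may be uniform, or supported on finitely many directions. Denote by $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ the inner product and norm of $L_2(w(s)\mathrm ds\,\mathrm d\varsigma(u))$.

Let $Q_T(\cdot;u)$ and $Q(\cdot;u)$ be the quantile functions (MSWD) or distribution functions (MSCD) of $u^\top z$ under $\mu_T$ and $\mu$. Let $\widehat Q_T(\cdot;u,\psi)$ and $Q(\cdot;u,\psi)$ be those of $u^\top L(\cdot,\psi)$ under $P_T$ and $P$. Define
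$$M_T(\psi)=\|Q_T-\widehat Q_T(\cdot;\cdot,\psi)\|^2,\qquad M(\psi)=\|Q-Q(\cdot;\cdot,\psi)\|^2 .$$
The estimator satisfies
$$M_T(\hat\psi_T)\le\inf_{\psi\in\Psi}M_T(\psi)+o_p(T^{-1}).\tag{2.1}$$

**Condition 2.1.** *The process $\{(Z_t,\Pi_t)\}$ is either i.i.d., in which case we set $\varrho=2$, or strictly stationary and $\alpha$-mixing with $\sum_j\alpha_j^{1-2/\varrho}<\infty$ for some $\varrho>2$.*

**Condition 2.2.** *$\Psi$ is compact, and $M$ has a unique minimizer $\psi_*$, which is interior. For a positive definite matrix $B$,*
$$M(\psi_*+\delta)=M(\psi_*)+\delta^\top B\delta+o(|\delta|^2).\tag{2.2}$$

We use two classical consequences of Condition 2.1. The inequality $|\mathrm{Cov}(X,Y)|\le8\alpha^{1-2/\varrho}\|X\|_\varrho\|Y\|_\varrho$ of Davydov [1968] and Jensen's inequality give
$$\mathbb E\big|\sqrt T(P_T-P)g\big|^2\le C\,(P|g|^\varrho)^{2/\varrho}.\tag{2.3}$$
The same bound holds for averages of any function of $(Z_t,\Pi_t)$. Also, if $\xi_t$ is such a function with mean zero and $\varrho$ moments, then by Ibragimov [1962],
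$$T^{-1/2}\sum_{t=1}^T\xi_t\xrightarrow{d}N(0,\Omega),\qquad\Omega=\sum_{j\in\mathbb Z}\mathbb E[\xi_0\xi_j^\top].\tag{2.4}$$

**Example 2.1** (Singular State Space Model). Let $Y_t=a+bY_t^*$ and $Y_t^*=\rho Y_{t-1}^*+\epsilon_t$, with $b\ne0$, $|\rho|<1$, and i.i.d. standard normal $\epsilon_t$. For $Z_t=(Y_t,Y_{t-1})$ we may take $P=N(0,I_2)$ and $L$ affine in $h$, with coefficients that are smooth in $\psi=(a,b,\rho)$.

**Example 2.2** (Auction Model). In the procurement auction of Section 9.3 of FP with $n$ bidders, the winning bid is $Y=e^{\psi_1+\psi_2X}\{(n-1)^{-1}+\eta/n\}$, where $\eta$ is standard exponential. This is a conditional model whose support depends on $\psi$.

## 3 Asymptotic Theory

In this section, $M_T$ may be any MSD criterion, including the weighted criteria of FP.

### 3.1 Assumptions and Asymptotic Properties

**Assumption 3.1.** *$\hat\psi_T\xrightarrow{p}\psi_*$, an interior point of $\Psi$.*

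**Assumption 3.2.** *There are a ball $N$ centered at zero, random functions $\Gamma_T$ on $N$, and $0\le\Lambda_T=O_p(1)$ such that $\Gamma_T(\delta)-\Lambda_T|\delta|^2$ is concave. For every $\tau_T\to0$,*
$$\sup_{|\delta|\le\tau_T}\frac{|M_T(\psi_*+\delta)-M_T(\psi_*)-\Gamma_T(\delta)|}{T^{-1}+|\delta|^2}=o_p(1).$$

The next assumption has no supremum inside the expectation.

**Assumption 3.3.** *There are a nonrandom function $m(\delta)=\delta^\top B\delta+o(|\delta|^2)$, with $B$ positive definite, and random vectors $A_T=O_p(1)$ such that*
$$e_T(\delta):=\mathbb E\big|\Gamma_T(\delta)-m(\delta)+2\delta^\top A_T/\sqrt T\big|$$
*satisfies (i) $e_T(\delta)\le C|\delta|/\sqrt T$ for all $T$ and $\delta\in N$, and (ii) $Te_T(v/\sqrt T)\to0$ for each $v\in\mathbb R^k$.*

**Theorem 3.1.** *Suppose Assumptions 3.1 to 3.3 hold.*

*(i) For every $\tau_T\to0$, uniformly over $|\delta|\le\tau_T$,*
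$$M_T(\psi_*+\delta)-M_T(\psi_*)=\delta^\top B\delta-2\delta^\top A_T/\sqrt T+o_p(T^{-1}+|\delta|^2).$$

*(ii) $\sqrt T(\hat\psi_T-\psi_*)=B^{-1}A_T+o_p(1)$. In particular, if $A_T\xrightarrow{d}N(0,\Omega)$, then the limit is $N(0,B^{-1}\Omega B^{-1})$.*

*(iii) Suppose $\tilde\delta_T=o_p(1)$ and $\tilde g_T=o_p(T^{-1/2})$ satisfy*
$$\Gamma_T(\delta)\le\Gamma_T(\tilde\delta_T)+\tilde g_T^\top(\delta-\tilde\delta_T)+\Lambda_T|\delta-\tilde\delta_T|^2\quad\text{for all }\delta\in N.$$
*Then $\sqrt T\tilde\delta_T=B^{-1}A_T+o_p(1)$.*

Part (iii) shows that a consistent approximate stationary point is as good as the global minimizer.

### 3.2 Comparison with Fan and Park [2021]

Under their Assumptions 5.1 to 5.6, FP prove consistency. They also show in their Appendix B.2 that $M_T(\psi_0+\delta)-M_T(\psi_0)$ equals $\delta^\top B_0\delta-2\delta^\top A_T/\sqrt T$ up to the remainder allowed in Assumption 3.2. Taking this quadratic as $\Gamma_T$ gives $e_T\equiv0$, so their Theorem 5.2 is a special case of Theorem 3.1. The inclusion is strict. Our assumptions require neither $M(\psi_*)=0$ nor $\|Q_T-Q\|=O_p(T^{-1/2})$, and the following sections verify them in models where these properties fail.

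## 4 MSWD Estimator

Throughout this section, $w\equiv1$ on $(0,1)$. Let $G(\cdot;u)$ be the distribution function of $u^\top Z_t$.

### 4.1 Primitive Conditions and Asymptotic Normality

**Condition 4.1.** *There are exponents $r\le p<\infty$ with*
$$\frac1p+\frac1r<\frac1\varrho\tag{4.1}$$
*such that $\mathbb E|Z_t|^r<\infty$, $P|L(\cdot,\psi_*)|^r<\infty$, and $|L(h,\psi)-L(h,\psi')|\le\bar V(h)|\psi-\psi'|$ on $\Psi$ with $P\bar V^p<\infty$. Moreover, either (a) or (b) holds.*

*(a) $L(H,\psi_*)$ has distribution $\mu$, and $L(h,\cdot)$ is differentiable at $\psi_*$ for $P$-almost every $h$.*

*(b) On a ball around $\psi_*$, $L(h,\cdot)$ is differentiable and its derivative is Lipschitz with constant $\bar W(h)$, where $P\bar W^2<\infty$.*

Case (a) is correct specification and allows kinks in $\psi$. Case (b) allows misspecification.

**Condition 4.2.** *For $\varsigma$-almost every $u$, $u^\top L(H,\psi_*)$ has no atoms and $Q(\cdot;u)$ is locally absolutely continuous on $(0,1)$. For some $q$ with $p/(p-1)<q\le2$,*
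$$\int J(u)\,\mathrm d\varsigma(u)<\infty,\qquad J(u):=\int_0^1\big[(s(1-s))^{1/\varrho}\,Q'(s;u)\big]^q\mathrm ds .$$

For $\varrho=2$, $J(u)$ is the functional $J_q$ of Bobkov and Ledoux [2019]. Condition (6.1) of FP with $w\equiv1$ corresponds to $q=2$ without the factor $(s(1-s))^{1/\varrho}$.

For each $u$, let $f=u^\top L(h,\psi_*)$ and $V=\nabla_\psi\,u^\top L(h,\psi_*)\in\mathbb R^k$. Let $U$ be the distribution function of $f$ under $P$, evaluated at $f$. Define
$$D(s;u)=P[V\mid U=s],\qquad\chi_u(v)=\int_0^1D(s;u)\,Q'(s;u)\,\big(s-I(v\le s)\big)\,\mathrm ds,$$
and
$$\xi_t=\int\Big\{\chi_u\big(G(u^\top Z_t;u)\big)-\Pi_t\big[\chi_u(U)+V\,(f-Q(U;u))\big]\Big\}\,\mathrm d\varsigma(u).\tag{4.2}$$

**Theorem 4.1** (Asymptotic normality of the MSWD estimator). *Under Conditions 2.1, 2.2, 4.1, and 4.2, Assumptions 3.1 to 3.3 hold with $A_T=T^{-1/2}\sum_t\xi_t$. Hence*
$$\sqrt T(\hat\psi_T-\psi_*)=B^{-1}\frac1{\sqrt T}\sum_{t=1}^T\xi_t+o_p(1)\xrightarrow{d}N(0,B^{-1}\Omega B^{-1}),$$
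*with $\Omega$ as in (2.4). In case (b), the same expansion holds for any consistent $\tilde\psi_T$ with $g_T(\tilde\psi_T)=o_p(T^{-1/2})$. Here $g_T$, defined in (B.2), is the gradient computed with the sorted matching held fixed.*

**Remark 4.1.** Under correct specification, $f=Q(U;u)$. Then $\xi_t=\varphi(Z_t)-\Pi_t[\varphi\circ L(\cdot,\psi_*)]$, where $\varphi(z)=\int\chi_u(G(u^\top z;u))\mathrm d\varsigma(u)$. For random samples, $\Omega=\mathrm{Var}\,\varphi(Z)$ in the unconditional model and $\Omega=\mathbb E\,\mathrm{Var}(\varphi(Z)\mid X)$ in the conditional model. Using $K$ independent draws of the shocks per observation multiplies either matrix by $1+1/K$.

### 4.2 Verification of Conditions 4.2 and 2.2

**Lemma 4.1.** *Suppose $Z_t$ is distributed as $\ell(\eta)$, where $\eta$ has a log-concave density on $\mathbb R^n$, $\ell$ is locally Lipschitz, and $\mathbb E|\nabla\ell(\eta)|^r<\infty$. Under (4.1), the requirements on $Q$ in Condition 4.2 hold. If, in addition, $\varsigma$ is uniform and $\nabla\ell(\eta)\ne0$ almost surely, then $u^\top Z_t$ has a density for almost every $u$.*

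The dimension $n$ may be smaller than $d$, so stochastic singularity is allowed. The next lemma gives sufficient conditions for (2.2).

**Lemma 4.2.** *Suppose Condition 4.1 holds, $\psi_*$ is an interior minimizer of $M$, and $f$ has a density for almost every $u$.*

*(i) In case (a), (2.2) holds with $B=B_0:=\int\!\int DD^\top\mathrm ds\,\mathrm d\varsigma$.*

*(ii) In case (b), suppose also that $L(h,\cdot)$ is twice differentiable at $\psi_*$ for almost every $h$. Suppose $Q(\cdot;u)=\mathcal T_u\circ Q(\cdot;u,\psi_*)$ for Lipschitz maps $\mathcal T_u$ whose Lipschitz constants are $\varsigma$-integrable. Then (2.2) holds with*
$$B=B_0+\int P\Big[(f-\mathcal T_u(f))\nabla_\psi^2f+(1-\mathcal T_u'(f))\,(V-D(U;u))(V-D(U;u))^\top\Big]\mathrm d\varsigma(u).$$

The conditional mean and variance of $V$ also appear in the derivatives of value at risk, see Gouriéroux et al. [2000]. With uniform $\varsigma$, $M(\psi)=0$ only if $L(H,\psi)$ has distribution $\mu$. Theorem 4.1 and the two lemmas therefore give the following result.

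**Corollary 4.1.** *Suppose Condition 2.1 and Condition 4.1 with case (a) hold, $\varsigma$ is uniform, and $P$ has a log-concave density. Let $L(\cdot,\psi_*)$ be locally Lipschitz, with a Jacobian that is almost surely nonzero and has $r$ moments. Let $\Psi$ be compact, $\psi_*$ be interior and identified, and $B_0$ be nonsingular. Then $\sqrt T(\hat\psi_T-\psi_*)\xrightarrow{d}N(0,B_0^{-1}\Omega B_0^{-1})$.*

**Examples 2.1 and 2.2 (Cont'd).** In Example 2.1, the data are geometrically mixing and all moments are finite. In Example 2.2 with a random sample and a normal or uniform covariate, $(X,\eta)$ is log-concave and all moments are finite. Given identification and a nonsingular $B_0$, Corollary 4.1 applies to both examples. This holds without simulation and with a single independent draw per observation. Both generators also satisfy case (b). Theorem 4.1 therefore continues to apply under misspecification, provided the data and $\psi_*$ satisfy its remaining conditions.

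## 5 MSCD Estimator

Let $G_t(\psi)$ denote the function $(s,u)\mapsto\Pi_t\{u^\top L(\cdot,\psi)\le s\}$, so that $\widehat Q_T=T^{-1}\sum_tG_t$. No smoothness of $L$ is needed in this section.

**Condition 5.1.** *$\Psi$ is convex and $w$ is integrable. Along each segment in $\Psi$, and for almost every $(s,u)$, $G_t$ is the integral of a gradient $\dot G_t$. For a constant $C$,*
$$|\dot G_t|\le C,\qquad\int\!\!\int|\dot G_t(\psi)-\dot G_t(\psi')|\,w\,\mathrm ds\,\mathrm d\varsigma\le C|\psi-\psi'| .$$

This condition excludes simulated step functions, but it allows a jump in the conditional density. In a one-sided or two-sided model, suppose that $w$ is bounded and the boundary is Lipschitz in $\psi$, uniformly in $x$. Suppose also that the conditional distribution function is continuous in $\psi$, with bounded first and second $\psi$-derivatives on each side of the boundary. The values of $s$ at which the boundary is crossed between $\psi$ and $\psi'$ then have measure $O(|\psi-\psi'|)$, and Condition 5.1 follows.

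**Theorem 5.1.** *Under Conditions 2.1, 2.2, and 5.1, $\sqrt T(\hat\psi_T-\psi_*)\xrightarrow{d}N(0,B^{-1}\Omega B^{-1})$. Here $\Omega$ is given by (2.4) with*
$$\xi_t=\big\langle I(u^\top Z_t\le s)-G_t(\psi_*),\ \mathbb E\dot G_t(\psi_*)\big\rangle+\big\langle Q-Q(\cdot;\cdot,\psi_*),\ \dot G_t(\psi_*)\big\rangle .$$

## 6 Heavy-Tailed and Disconnected Uniform Models

In this section, $d=1$, $\Pi_t=P$, the model is correct, the sample is i.i.d., and $\hat\psi_T$ is the exact unweighted MSWD estimator.

**Proposition 6.1.** *Let $P$ be standard exponential and $L(h,\psi)=e^{h/r_0}+\psi e^{h/p_0}$, where $2<r_0\le p_0$, $\Psi=[1,3]$, and $\psi_*=2$.*

*(i) $T\|Q_T-Q\|^2\ge cT^{2/r_0}$ for some $c>0$, so Assumption 5.4 of FP fails.*

*(ii) If $1/p_0+1/r_0<1/2$, then $\sqrt T(\hat\psi_T-\psi_*)$ is asymptotically normal.*

*(iii) If $1/p_0+1/r_0>1/2$, then $\sqrt T|\hat\psi_T-\psi_*|\xrightarrow{p}\infty$.*

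Thus, for random samples, the right side of (4.1) cannot be increased.

**Proposition 6.2.** *Let $P=U[0,1]$ and $L(h,\psi)=h+\psi I(h>1/2)$, where $\Psi=[1/2,2]$ and $\psi_*=1$. With $\mathbb B$ a Brownian bridge,*
$$\sqrt T(\hat\psi_T-1)\xrightarrow{d}-2\int_{1/2}^1\mathbb B(s)\,\mathrm ds-2\max\{\mathbb B(1/2),0\},$$
*and this limit is not normal.*

Here every condition of Theorem 4.1 holds except absolute continuity of $Q$. The mechanism is the one that Stigler [1973] found for trimmed means.

## 7 Concluding Remarks

Normality of MSD estimators requires neither a correct model nor root-$T$ convergence of the distance being minimized. Our primitive conditions for the MSWD estimator are limited to the unweighted criterion and a fixed slicing measure. Weighted Wasserstein criteria under misspecification, a growing number of random directions, and the boundary case of (4.1) are not treated here.

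## A Proofs in Section 3

### A.1 Preliminary Lemma

**Lemma A.1.** *Let $R-\Lambda|\cdot|^2$ be concave on $\{|\delta|\le3\rho\}$, with $\Lambda\ge0$. Let $0<\eta\le1/(2\sqrt k)$ and $\mathcal G=\eta\mathbb Z^k\cap\{|v|\le3\}$. Then*
$$\sup_{|\delta|\le\rho}|R(\delta)|\le3\max_{v\in\mathcal G}|R(\rho v)|+3\Lambda k\eta^2\rho^2 .$$

*Proof.* Let $\bar R$ be the maximum on the right. A point with $|\delta|\le2\rho$ is a convex combination $\sum\lambda_j\delta_j$ of the vertices of its grid cube, and these vertices belong to $\rho\mathcal G$. By concavity,
$$R(\delta)\ge\sum\lambda_jR(\delta_j)-\Lambda\sum\lambda_j|\delta_j-\delta|^2\ge-\bar R-\Lambda k\eta^2\rho^2 .$$
If $|\delta|\le\rho$, take one vertex $\delta_1$ and set $\delta'=2\delta_1-\delta$, so that $|\delta'|\le2\rho$. Concavity gives $R(\delta)\le2R(\delta_1)-R(\delta')+2\Lambda|\delta-\delta_1|^2$. Now apply the lower bound to $R(\delta')$. □

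### A.2 Proof of Theorem 3.1

**Step 1: Quadratic expansion.** Put $R_T(\delta)=\Gamma_T(\delta)-\delta^\top B\delta+2\delta^\top A_T/\sqrt T$. Then $R_T-\Lambda_T|\cdot|^2$ is concave. We may assume $\tau_T\ge T^{-1/2}$. Let $\rho_i=2^i/\sqrt T$, where $i\ge0$ ranges over the indices with $\rho_i\le2\tau_T$.

Every $|\delta|\le\tau_T$ satisfies $|\delta|\le\rho_i$ and $\rho_i^2\le4(T^{-1}+|\delta|^2)$ for one such $i$. By Lemma A.1,
$$\sup_{|\delta|\le\tau_T}\frac{|R_T(\delta)|}{T^{-1}+|\delta|^2}\le12\max_i\max_{v\in\mathcal G}\frac{|R_T(\rho_iv)|}{\rho_i^2}+12\Lambda_Tk\eta^2 .$$
Replacing $\delta^\top B\delta$ by $m(\delta)$ changes the double maximum by $o(1)$. After this replacement, its expectation is at most
$$\sum_i\sum_{v\in\mathcal G}4^{-i}\,T\,e_T(2^iv/\sqrt T).$$
Each term tends to zero by Assumption 3.3(ii) and is at most $3C2^{-i}$ by Assumption 3.3(i). The sum therefore tends to zero. Since $\eta$ is arbitrary and $\Lambda_T=O_p(1)$, the supremum is $o_p(1)$. With Assumption 3.2, this proves (i).

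**Step 2: The minimizer.** Let $\hat\delta=\hat\psi_T-\psi_*$ and $\bar\delta=B^{-1}A_T/\sqrt T$. Both are $o_p(1)$, so (i) applies to them. By (2.1),
$$(\hat\delta-\bar\delta)^\top B(\hat\delta-\bar\delta)\le o_p(T^{-1}+|\hat\delta|^2+|\bar\delta|^2)=o_p(T^{-1}+|\hat\delta-\bar\delta|^2).$$
Hence $\hat\delta-\bar\delta=o_p(T^{-1/2})$, which is (ii).

**Step 3: Stationary points.** The inequality in (iii) also holds for $R_T$, with $\tilde g_T$ replaced by $\gamma=\tilde g_T-2B\tilde\delta_T+2A_T/\sqrt T$. Let $\rho=T^{-1/2}+|\tilde\delta_T|$. When $\gamma\ne0$, evaluate that inequality at $\delta=\tilde\delta_T-\eta\rho\gamma/|\gamma|$. Step 1 gives
$$\eta\rho|\gamma|\le o_p(\rho^2)+\Lambda_T\eta^2\rho^2 .$$
Since $\eta$ is arbitrary, $\gamma=o_p(\rho)$. Thus $B\tilde\delta_T-A_T/\sqrt T=o_p(T^{-1/2}+|\tilde\delta_T|)$, and (iii) follows. □

## B Proofs in Section 4

Let $p'=p/(p-1)$, so $p'<q$. For a random function $\kappa$ on $(0,1)$, write
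$$[\![\kappa]\!]=\Big(\mathbb E\int_0^1|\kappa|^{p'}\mathrm ds\Big)^{1/p'}.$$
We suppress $u$ when it is fixed. Constants $C$ do not depend on $T$, $u$, or $\psi$.

### B.1 Preliminary Lemmas

**Lemma B.1.** *Fix $u$ with $Q$ locally absolutely continuous and $J(u)<\infty$. Let $E_T$ be distribution functions of random probability measures on $(0,1)$. Suppose $b_T(s)=\sqrt T(E_T(s)-s)$ satisfies*
$$\mathbb E|b_T(s)-b_T(s')|^2\le C|s-s'|^{2/\varrho}\quad\text{on }[0,1].\tag{B.1}$$
*Let $\Delta_T=\sqrt T(Q\circ E_T^{-1}-Q)$. Then (i) $\mathbb E\int|\Delta_T|^q\le CJ(u)$, and (ii) $[\![\Delta_T+Q'b_T]\!]\to0$.*

*Proof.* (i) Since $E_T^{-1}(v)>s$ if and only if $E_T(s)<v$,
$$Q(E_T^{-1}(v))-Q(v)=\int_0^1\big[I(E_T(s)<v)-I(s<v)\big]Q'(s)\,\mathrm ds ;$$
compare Lemma 2.2 of Beare and Kaji [2025]. Let $\phi\ge0$, and let $\phi^*$ be its uncentered maximal function. Then
$$\int\phi\,|\Delta_T|\le\sqrt T\int Q'(s)\Big|\int_s^{E_T(s)}\phi\Big|\mathrm ds\le\int Q'\,|b_T|\,\phi^* .$$
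The Hardy-Littlewood inequality in $L_{q/(q-1)}$ and duality give $\int|\Delta_T|^q\le C\int|Q'b_T|^q$. Since $b_T(0)=b_T(1)=0$ and $q\le2$, (B.1) gives $\mathbb E|b_T(s)|^q\le C(s(1-s))^{q/\varrho}$. This proves (i).

(ii) We use the argument of Ghosh [1971]. Fix a point $s$ at which $Q$ is differentiable, and let $y_T=\sqrt T(E_T^{-1}(s)-s)$. Then $y_T\le y$ if and only if $b_T(s+y/\sqrt T)\ge-y$. By (B.1), $b_T(s)=O_p(1)$, and $b_T(s+y/\sqrt T)=b_T(s)+o_p(1)$ for each $y$. Applying this on finite grids of $y$ gives $y_T=-b_T(s)+o_p(1)$. Hence $\Delta_T(s)+Q'(s)b_T(s)=o_p(1)$.

So $\Delta_T+Q'b_T$ tends to zero in measure on the product of the sample space and $(0,1)$. By the proof of (i), it is bounded in $L_q$ of that space. Since $p'<q$, (ii) follows. □

To break ties, we adjoin to $h$ and to $z$ an independent coordinate $\omega$ that is uniform on $(0,1)$ under $P$, $\Pi_t$, $\mu$, and $\mu_T$. Inequality (2.3) remains valid. The *rank* of a variable $x$ with distribution function $F$ is $F(x-)+\omega\{F(x)-F(x-)\}$. The rank is uniform, and the quantile function maps it back to $x$ almost surely.

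Let $f_\psi=u^\top L(h,\psi)$ and $V_\psi=\nabla_\psi f_\psi$. Let $U_\psi$ and $\widehat U_\psi$ be the ranks of $f_\psi$ under $P$ and $P_T$. In case (b), define
$$g_T(\psi)=2\int P_T\big[V_\psi(f_\psi-Q_T(\widehat U_\psi))\big]\mathrm d\varsigma,\qquad g(\psi)=2\int P\big[V_\psi(f_\psi-Q(U_\psi))\big]\mathrm d\varsigma.\tag{B.2}$$
Let $\psi_*+N$ be a closed ball in the interior of $\Psi$ on which (b) holds.

**Lemma B.2.** *Under Condition 4.1 with case (b), there is $\Lambda_T=O_p(1)$ such that, for $\psi,\psi'\in\psi_*+N$,*
$$M_T(\psi')\le M_T(\psi)+g_T(\psi)^\top(\psi'-\psi)+\Lambda_T|\psi'-\psi|^2 .$$
*Consequently $M_T-\Lambda_T|\cdot|^2$ is concave on this ball, and*
$$M_T(\psi_*+\delta)-M_T(\psi_*)=\int_0^1\delta^\top g_T(\psi_*+v\delta)\,\mathrm dv.\tag{B.3}$$
*The same statements hold for $M$ and $g$, and $g(\psi_*)=0$.*

*Proof.* Under $P_T$, the variable $y=Q_T(\widehat U_\psi)$ has the empirical distribution of $u^\top Z_t$. It is optimally coupled with $f_\psi$ and feasibly coupled with $f_{\psi'}$. Therefore
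$$M_T(\psi')-M_T(\psi)\le\int P_T\big[2(f_\psi-y)(f_{\psi'}-f_\psi)+(f_{\psi'}-f_\psi)^2\big]\mathrm d\varsigma .$$
Let $\bar L=\sup_\psi|L(\cdot,\psi)|$, which belongs to $L_r(P)$. Taylor's formula gives the stated inequality with
$$\Lambda_T=P_T\bar V^2+(P_T\bar W^2)^{1/2}\big\{(P_T\bar L^2)^{1/2}+(\mu_T|z|^2)^{1/2}\big\}.$$
Thus $M_T-\Lambda_T|\cdot|^2$ is an infimum of affine functions. The map $v\mapsto M_T(\psi_*+v\delta)$ is Lipschitz, and the inequality identifies its derivative wherever that exists. This gives (B.3). The population case is identical. At the interior minimizer $\psi_*$, the inequality forces $g(\psi_*)=0$. □

**Lemma B.3.** *Suppose Conditions 2.1, 4.1 with case (b), and 4.2 hold, and $\psi_*$ is an interior minimizer of $M$. Then $\xi_t$ in (4.2) has mean zero and $\varrho$ moments. With $A_T=T^{-1/2}\sum_t\xi_t$:*

*(i) $\mathbb E|g_T(\psi)-g(\psi)|\le C/\sqrt T$ for all $\psi\in\psi_*+N$;*

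*(ii) $\mathbb E\big|\sqrt T\{g_T(\psi_T)-g(\psi_T)\}+2A_T\big|\to0$ for every nonrandom sequence $\psi_T\to\psi_*$.*

*Proof.* We have $\int|D|^p\mathrm ds\le P\bar V^p$ and $\mathbb E|I(U\le s)-s|^\varrho\le s(1-s)$. By the inequalities of Minkowski and Hölder, $\chi_u$ of a uniform variable has mean zero and $L_\varrho$ norm at most $CJ(u)^{1/q}$.

Let $U^0$ be the rank of $u^\top z$ under $\mu$. Since $Q$ is constant between $U^0$ and $G(u^\top z)$, we have $\chi_u(U^0)=\chi_u(G(u^\top z))$. Together with (4.1) and $g(\psi_*)=0$, this proves the claim about $\xi_t$.

Now write $\sqrt T(g_T-g)/2=\int(S_1-S_2)\,\mathrm d\varsigma$, where
$$S_1=\sqrt T(P_T-P)\big[V_\psi(f_\psi-Q(U_\psi))\big],\qquad S_2=\sqrt T\,P_T\big[V_\psi(Q_T(\widehat U_\psi)-Q(U_\psi))\big].$$
Fix $u$ as in Condition 4.2, with $J(u)<\infty$.

**Step 1: The term $S_1$.** Define $\varrho_1>\varrho$ by $1/\varrho_1=1/p+1/r$. The variable $Q(U_\psi)$ is distributed as $u^\top Z_t$. Hence the integrand of $S_1$ is bounded in $L_{\varrho_1}(P)$, and (2.3) gives $\mathbb E|S_1|\le C$.

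Let $\psi_T\to\psi_*$. The distribution function of $f_{\psi_T}$ converges uniformly to the continuous distribution function of $f$, so $U_{\psi_T}\to U$. Since $Q$ is continuous, the integrand converges almost surely, and hence in $L_\varrho(P)$. By (2.3),
$$\mathbb E|S_1(\psi_T)-S_1(\psi_*)|\to0 .$$

**Step 2: A bound for $S_2$.** Let $E_T(s)=P_T(U_\psi\le s)$ and $E_T^0(s)=\mu_T(U^0\le s)$. By (2.3), both satisfy (B.1). Define $b_T,\Delta_T$ and $b_T^0,\Delta_T^0$ from them as in Lemma B.1.

Almost surely, $Q_T=Q\circ(E_T^0)^{-1}$. Both $U_\psi$ and $\widehat U_\psi$ are nondecreasing in $(f_\psi,\omega)$ for the lexicographic order, and $\widehat U_\psi$ is uniform under $P_T$. It follows that $U_\psi=E_T^{-1}(\widehat U_\psi)$, $P_T$-almost everywhere. Therefore
$$S_2=\mathcal L_T(\Delta_T^0-\Delta_T),\qquad\mathcal L_T(\kappa):=P_T\big[V_\psi\,\kappa(\widehat U_\psi)\big].$$
Also put $\mathcal L(\kappa)=\int_0^1D\kappa\,\mathrm ds$. For any random $\kappa$, Hölder's inequality gives
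$$\mathbb E|\mathcal L_T(\kappa)|+\mathbb E|\mathcal L(\kappa)|\le2(P\bar V^p)^{1/p}\,[\![\kappa]\!].\tag{B.4}$$
By Lemma B.1(i), $\mathbb E|S_2|\le CJ(u)^{1/q}$. Integrating this bound and that of Step 1 over $u$ proves (i).

**Step 3: Convergence of $\mathcal L_T$ on fixed functions.** From now on, $\psi=\psi_T$. Let $\kappa$ be nonrandom and Lipschitz. We have
$$P_T|\widehat U_\psi-U_\psi|=\int_0^1|E_T(s)-s|\,\mathrm ds=o_p(1).$$
The ranks are bounded, so the Cauchy-Schwarz inequality gives $\mathcal L_T(\kappa)=P_T[V_\psi\kappa(U_\psi)]+o_p(1)$. By (2.3) and dominated convergence, this tends in probability to $P[V\kappa(U)]=\mathcal L(\kappa)$. Since $\mathcal L_T(\kappa)$ is bounded in $L_p$ and $p>2$, the convergence also holds in $L_2$.

**Step 4: Linearization of $S_2$.** Let $\beta_T=b_T-b_T^0$. Lemma B.1(ii) and (B.4) give $\mathbb E|S_2-\mathcal L_T(Q'\beta_T)|\to0$.

For $n\ge3$, let $I_j$ be the indicator of $((j-1)/n,j/n]$ and put $\beta_T^{(n)}=\sum_{j=2}^{n-1}\beta_T(j/n)I_j$. By (B.1),
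$$\mathbb E|\beta_T(s)-\beta_T^{(n)}(s)|^2\le C\min\{1/n,\,s,\,1-s\}^{2/\varrho}.$$
Dominated convergence gives $\sup_T[\![Q'(\beta_T-\beta_T^{(n)})]\!]\to0$ as $n\to\infty$.

Each $Q'I_j$ can be approximated in $L_{p'}$ by a Lipschitz function $\kappa_j$. Thus $Q'\beta_T$ is arbitrarily close in $[\![\cdot]\!]$, uniformly in $T$, to a finite sum $\sum_j\beta_T(j/n)\kappa_j$ whose coefficients are bounded in $L_2$. Step 3 and (B.4) now yield
$$\mathbb E|\mathcal L_T(Q'\beta_T)-\mathcal L(Q'\beta_T)|\to0 .$$

Finally, let $b_T^*$ be the version of $b_T$ at $\psi_*$. By (2.3) and $U_{\psi_T}\to U$, we have $\mathbb E|b_T(s)-b_T^*(s)|^2\to0$ for each $s$. This expectation is at most $C(s(1-s))^{2/\varrho}$, so $[\![Q'(b_T-b_T^*)]\!]\to0$. We conclude that, up to a term that tends to zero in $L_1$,
$$S_2=\int_0^1DQ'(b_T^*-b_T^0)\,\mathrm ds=\sqrt T\big\{\mu_T\chi_u(U^0)-P_T\chi_u(U)\big\}.$$

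**Step 5: Integration over directions.** The $L_1$ errors in Steps 1 and 4 are bounded by $C(1+J(u)^{1/q})$, which is $\varsigma$-integrable. Dominated convergence and $g(\psi_*)=0$ give (ii). □

### B.2 Proof of Theorem 4.1

**Step 1: Consistency.** Let $\nu_{T,\psi}$ and $\nu_\psi$ be the distributions of $L(\cdot,\psi)$ under $P_T$ and $P$. The sliced distance is at most the Wasserstein distance $\mathcal W_2$, so
$$|M_T^{1/2}(\psi)-M^{1/2}(\psi)|\le\mathcal W_2(\mu_T,\mu)+\mathcal W_2(\nu_{T,\psi},\nu_\psi).$$
By the ergodic theorem, these measures converge weakly together with their second moments. Both terms therefore tend to zero for each $\psi$. The last term is Lipschitz in $\psi$ with constant $(P_T\bar V^2)^{1/2}+(P\bar V^2)^{1/2}=O_p(1)$. The convergence is thus uniform on $\Psi$, and Condition 2.2 gives Assumption 3.1.

**Step 2: Case (b).** Take $\Gamma_T(\delta)=M_T(\psi_*+\delta)-M_T(\psi_*)$ and $m(\delta)=M(\psi_*+\delta)-M(\psi_*)$. Lemma B.2 gives Assumption 3.2. By (B.3),
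$$e_T(\delta)\le\frac{|\delta|}{\sqrt T}\int_0^1\mathbb E\big|\sqrt T(g_T-g)(\psi_*+v\delta)+2A_T\big|\,\mathrm dv .$$
Lemma B.3 and dominated convergence give Assumption 3.3. The conclusions follow from Theorem 3.1 and (2.4).

**Step 3: Case (a).** Let $\tilde L(h,\psi_*+\delta)=L(h,\psi_*)+\partial_\psi L(h,\psi_*)\delta$. This generator satisfies (b) and has the same $\xi_t$. Mark its criteria and quantiles with a tilde. Define
$$\epsilon_\tau(h)=\sup_{0<|\delta|\le\tau}\frac{|L(h,\psi_*+\delta)-\tilde L(h,\psi_*+\delta)|}{|\delta|}.$$
Then $\epsilon_\tau\le2\bar V$, and $P\epsilon_\tau^p\to0$ as $\tau\to0$.

In dimension one, the $L_a$ distance between two quantile functions is at most the $L_a$ distance between the variables, for every $a\ge1$. Hence $\tilde M^{1/2}-M^{1/2}=o(|\delta|)$, and $\tilde M$ satisfies (2.2) with the same $B$. By Step 2, $\Gamma_T(\delta)=\tilde M_T(\psi_*+\delta)-\tilde M_T(\psi_*)$ has the required concavity and satisfies Assumption 3.3.

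It remains to bound $M_T-\tilde M_T$, which vanishes at $\psi_*$. Under correct specification, $\widehat Q_T(\cdot;u,\psi_*)=Q\circ E_T^{-1}$. Lemma B.1(i) then shows that $\widehat Q_T(\cdot;\cdot,\psi_*)-Q_T$ is $O_p(T^{-1/2})$ in $L_{p'}(\mathrm ds\,\mathrm d\varsigma)$. At $\psi_*+\delta$ with $|\delta|\le\tau_T$, Hölder's inequality gives
$$\begin{aligned}|M_T-\tilde M_T|&=\big|\langle\widehat Q_T-\tilde Q_T,\ \widehat Q_T+\tilde Q_T-2Q_T\rangle\big|\\&\le|\delta|\,(P_T\epsilon_{\tau_T}^p)^{1/p}\big\{2|\delta|(P_T\bar V^p)^{1/p}+O_p(T^{-1/2})\big\}.\end{aligned}$$
This is $o_p(T^{-1}+|\delta|^2)$ uniformly, so Assumption 3.2 holds. □

### B.3 Proof of Lemma 4.1

Every log-concave density satisfies a Cheeger inequality (Kannan et al. [1995], Bobkov [1999]). That is, there is $c>0$ such that
$$c\,\mathbb E|\phi(\eta)-\mathrm{med}\,\phi(\eta)|\le\mathbb E|\nabla\phi(\eta)|$$
for all locally Lipschitz $\phi$.

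Fix $0<s_1<s_2<1$, and let $\phi$ be $u^\top\ell$ truncated to $[Q(s_1),Q(s_2)]$. The left side equals $c\int_{Q(s_1)}^{Q(s_2)}\min\{G,1-G\}\,\mathrm dx$. Almost everywhere, $\nabla\phi$ vanishes unless $Q(s_1)<u^\top\ell<Q(s_2)$. Let $\gamma(s)$ be the conditional mean of $|\nabla\ell(\eta)|$ given that the rank of $u^\top\ell(\eta)$ is $s$. Then
$$c\min\{s_1,1-s_2\}\,\big(Q(s_2)-Q(s_1)\big)\le\int_{s_1}^{s_2}\gamma(s)\,\mathrm ds .$$
Hence $Q$ is locally absolutely continuous, and $c\,s(1-s)Q'(s)\le\gamma(s)$ almost everywhere. Moreover, $\int\gamma^r\le\mathbb E|\nabla\ell|^r$.

By Hölder's inequality, $J(u)$ is bounded in $u$ whenever $1/q>1/r+1-1/\varrho$. Such a $q$ is less than 2, and (4.1) allows us to choose it with $1/q<1-1/p$.

For the last claim, Fubini's theorem shows that, for almost every $u$, $\nabla(u^\top\ell)(\eta)\ne0$ almost surely. By the coarea formula, this gradient vanishes almost everywhere on the preimage of any Lebesgue null set. Such preimages therefore have probability zero. □

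### B.4 Proof of Lemma 4.2

Fix $u$, and write $Q_\psi=Q(\cdot;u,\psi)$. Let $\psi_n=\psi_*+t_ne_n$, where $t_n\downarrow0$ and the unit vectors $e_n$ converge to $e$.

**Step 1: Differentiability of the quantile.** We show that $(Q_{\psi_n}-Q_{\psi_*})/t_n\to e^\top D$ in $L_2(0,1)$. By dominated convergence, $(f_{\psi_n}-f)/t_n\to e^\top V$ in $L_2(P)$. Passing to quantiles and taking conditional means are both $L_2$ contractions. It therefore suffices to treat $f+tv$ for a simple function $v=\sum_jv_jI_{A_j}$, where the sets $A_j$ form a partition.

Let $F_j(x)=P(f\le x,A_j)$. For almost every $s$, all $F_j$ are differentiable at $x=Q_{\psi_*}(s)$, and $\sum_jF_j'(x)>0$. The distribution function of $f+tv$ at $x+tc$ equals
$$\sum_jF_j(x+tc-tv_j)=s+t\sum_j(c-v_j)F_j'(x)+o(t).$$
Its $s$-quantile is thus $x+tP[v\mid U=s]+o(t)$. The difference quotients are bounded by $\max_j|v_j|$, so they converge in $L_2$. Dominated convergence over $u$ proves (i).

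**Step 2: Differentiability of $g$.** Each $U_{\psi_n}$ is uniform and $U_{\psi_n}\to U$. Approximating $D$ by continuous functions shows that $D(U_{\psi_n})\to D(U)$ in $L_2(P)$. By Step 1, in $L_2(P)$,
$$Q_{\psi_*}(U_{\psi_n})=f_{\psi_n}-(Q_{\psi_n}-Q_{\psi_*})(U_{\psi_n})=f+t_ne^\top(V-D(U))+o(t_n).$$
The map $\mathcal T_u$ is Lipschitz, and it is differentiable at $f$ almost surely because $f$ has a density. Hence, in $L_2(P)$,
$$Q(U_{\psi_n})=\mathcal T_u(f)+t_n\mathcal T_u'(f)\,e^\top(V-D(U))+o(t_n).$$
Also $V_{\psi_n}=V+t_n\nabla^2_\psi f\,e+o(t_n)$ in $L_2(P)$.

Substitute these expansions into (B.2). The difference quotients are bounded by $C(1+\mathrm{Lip}\,\mathcal T_u)$, so we may integrate over $u$. Using $P[V-D(U)\mid f]=0$, we obtain $g(\psi_*+\delta)=2B\delta+o(|\delta|)$ with the stated $B$. The population version of (B.3) gives (ii). □

## C Proofs in Sections 5 and 6

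### C.1 Proof of Theorem 5.1

Let $a_t(\psi)=I(u^\top Z_t\le s)-G_t(\psi)$, $a=\mathbb Ea_t$, and $D=\mathbb E\dot G_t$. Let $\bar a$ and $\bar D$ be the sample means of $a_t$ and $\dot G_t$. The gradients of $M_T$ and $M$ are $g_T=-2\langle\bar a,\bar D\rangle$ and $g=-2\langle a,D\rangle$.

By Condition 5.1, these gradients are bounded and Lipschitz with nonrandom constants. This gives the semiconcavity in Assumption 3.2. It also upgrades the pointwise convergence of $M_T$ to uniform convergence, which gives consistency.

Next,
$$-\tfrac12(g_T-g)=\frac1T\sum_t\xi_t(\psi)+\langle\bar a-a,\bar D-D\rangle,\qquad\xi_t(\psi)=\langle a_t-a,D\rangle+\langle a,\dot G_t-D\rangle .$$
By (2.3) and the Cauchy-Schwarz inequality, the last inner product in the first equation is $O(T^{-1})$ in $L_1$, uniformly in $\psi$. The variables $\xi_t(\psi)$ are centered, bounded, and Lipschitz in $\psi$ with a nonrandom constant. Since $\langle a,D\rangle=0$ at $\psi_*$, we have $\xi_t(\psi_*)=\xi_t$.

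Thus (2.3) gives both conclusions of Lemma B.3. Step 2 of Appendix B.2 completes the proof. □

### C.2 Proof of Proposition 6.1

(i) $Q_T$ is constant on $(1-1/T,1)$. Hence $T\|Q_T-Q\|^2\ge\mathrm{Var}(L(H,\psi_*)\mid H>\log T)$. Given $H>\log T$, the excess $\eta=H-\log T$ is standard exponential. Both terms of $L$ increase in $\eta$, so this variance is at least $T^{2/r_0}\mathrm{Var}(e^{\eta/r_0})$.

(ii) Apply Corollary 4.1 with $r<r_0$ and $r\le p<p_0$ close enough to $r_0$ and $p_0$.

(iii) Here $D(s)=(1-s)^{-1/p_0}$. The estimator is the projection onto $\Psi$ of
$$\tilde\psi=\psi_*+\frac{\int(Q_T-Q)D}{\int D^2}.$$
This is affine in the order statistics, and the largest has a coefficient of exact order $T^{1/p_0-1}$.

Write $Z_t=L(H_t,\psi_*)$. Then $H_{(T)}-H_{(T-1)}$ is standard exponential and independent of the smaller order statistics, and $H_{(T-1)}=\log T+O_p(1)$. Also $\partial_hL\ge e^{h/r_0}/r_0$. Given the smaller order statistics, $\tilde\psi$ therefore has a density bounded by $O_p(T^{1-1/p_0-1/r_0})=o_p(T^{1/2})$. It follows that $\Pr(\sqrt T|\tilde\psi-\psi_*|\le x)\to0$ for every $x$. □

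### C.3 Proof of Proposition 6.2

Let $E_T$ be the empirical distribution function of the underlying uniform variables. Then $Q_T(s)=E_T^{-1}(s)+I(s>E_T(1/2))$. With probability approaching one,
$$\hat\psi_T-1=2\int_{1/2}^1(Q_T-Q)\,\mathrm ds=2\int_{1/2}^1(E_T^{-1}(s)-s)\,\mathrm ds-2\max\{E_T(1/2)-1/2,\,0\}.$$
Donsker's theorem and Lemma B.1, applied to the uniform quantile function, give the stated limit.

We can write $\int_{1/2}^1\mathbb B$ as $\mathbb B(1/2)/4$ plus an independent normal variable. The limit is therefore the sum of a normal variable and the independent variable $-\mathbb B(1/2)/2-2\max\{\mathbb B(1/2),0\}$, which is not normal. By Cramér's decomposition theorem, the sum is not normal. □
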